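# On Sublinear Error in Ranking Recovery up to a Distortion: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper revisits the approximate recovery of the ranking of an exchangeable vector observed in isotropic Gaussian noise of standard deviation σ. Jeong, Cardone and Dytso (ISIT 2022) state that ranking the observation is an optimal decision rule, and that its error probability is o(σ) when the spacings of the data have finite densities. Neither statement holds in that generality. First, the rule is shown to be optimal for Kendall's tau distance, but not always for the Hamming distance. Then, the o(σ) conclusion is shown to hold for all the distortion criteria in question if and only if the probability that two spacings are at most t is o(t). The proof of the conclusion consists of one inclusion of events and dominated convergence. The original hypothesis implies this condition for i.i.d. and conditionally i.i.d. data, but not for all exchangeable data.**

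## I. Introduction

Scores are often ranked only after noise has been added to them, by a measurement or by a privacy mechanism. For typical continuous data, the probability that noise of small standard deviation σ alters the ranking is of order σ [2]. Jeong, Cardone and Dytso [1] asked what is gained by tolerating a small distortion. Their answer [1, Theorem 2], which we regard as the main theorem of that paper, is that tolerating one exchange of neighboring ranks reduces the error probability to o(σ).

In this paper, we give a short proof of that conclusion. **The theorem cannot be proved as printed, because it is false** (see Example 2). We prove it instead under a condition on the data that is both necessary and sufficient (see Section IV). Our result therefore covers every data distribution for which the conclusion of the theorem is true. We also recover the statement of [1] for i.i.d. data and for mixtures of i.i.d. data. The other main result of [1], on the optimal decoder, needs a correction as well (see Section III). Sections III and IV are independent, and neither uses a result from [1] or [2].

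The argument in [1] computes two exact first-order asymptotics and subtracts one from the other. The first is derived in the appendix of [1]. The second is imported from [2], where it is proved by inclusion–exclusion and the negative association of Gaussian differences. Our proof needs neither computation: an error forces two spacings to be no larger than the range of the noise, and we bound the probability of that event directly.

### A. Related Work

The closest works are [1] and [2]. The intuition that exchanges of neighbors dominate at low noise appears in [1, Remark 2], and terms involving two small spacings are estimated in [2, Appendix A]. Taylor expansions of the error probability of ranking recovery are derived in [3]; see also the dissertation [4]. We have not consulted the full texts of [3] and [4], and our corrections refer to [1] only. Moments of Kendall's tau for noisy i.i.d. scores were studied in [5], which separates disjoint from overlapping pairs as we do in Corollary 2.

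The pairing argument in Section III is classical. It belongs to the theory of Eaton [6] and of Hollander, Proschan and Sethuraman [7], and we claim no novelty for it. The converse in Section IV adapts Le Cam's method of overlapping densities (see [8, Ch. 2]). Appendix A uses the standard dyadic martingale of a measure.

## II. Notation and Problem Formulation

### A. Notation and Definitions

The dimension $n\ge3$ is fixed. For $\mathbf x\in\mathbb R^n$ with distinct entries, the ranking $\mathbf r_{\mathbf x}$ has $a$-th entry $k$ if $x_a$ is the $k$-th smallest entry of $\mathbf x$. We write $\mathcal R_n$ for the set of rankings, $\tau=(1,\dots,n)$, and $P^{(a,b)}$ for the matrix that exchanges coordinates $a$ and $b$.

**Definition 1.** *For $\eta,\omega\in\mathcal R_n$, the Hamming and Kendall's tau distances are*
$$\mathsf d_H(\eta,\omega)=|\{a:\eta_a\ne\omega_a\}|,$$
$$\mathsf d_K(\eta,\omega)=|\{(a,b):a<b,\ (\eta_a-\eta_b)(\omega_a-\omega_b)<0\}|.$$

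**Definition 2.** *Let $X_{1:n}\le\dots\le X_{n:n}$ be the order statistics of a random vector $\mathbf X$. Its spacings are $W_i=X_{i+1:n}-X_{i:n}$, for $1\le i\le n-1$. The distribution function of the second smallest spacing is*
$$F(t)=\Pr(W_i\le t\text{ and }W_j\le t\text{ for some }i<j).$$

### B. Preliminaries and Known Results

Throughout, the observation is
$$\mathbf Y=\mathbf X+\sigma\mathbf Z,$$
where $\mathbf Z\sim\mathcal N(\mathbf 0_n,I_n)$ is independent of $\mathbf X$. The vector $\mathbf X$ is exchangeable and has almost surely distinct entries; the latter is automatic if the spacings have densities. Thus $\mathbf r_{\mathbf X}$ is uniform on $\mathcal R_n$ and independent of the order statistics.

A decoder is a measurable map $\phi:\mathbb R^n\to\mathcal R_n$, which may depend on σ. The *linear decoder* is $\phi_{\rm lin}(\mathbf y)=\mathbf r_{\mathbf y}$. Ties in $\mathbf Y$ have probability zero and are ignored.

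The low-noise slope of $\Pr(\mathbf r_{\mathbf Y}\ne\mathbf r_{\mathbf X})$ is given in [2, Theorem 2] for i.i.d. data. Its extension to exchangeable data [2, Remark 1] carries an assumption on the *joint* densities of the pairs $(W_i,W_j)$. That assumption is absent from [1].

### C. Approximate Ranking Recovery

Given a distance function $\mathsf d:\mathcal R_n^2\to\mathbb R_+$ and a threshold $\ell\ge0$, let
$$P_e(\phi,\mathsf d,\ell)=\Pr\big(\mathsf d(\mathbf r_{\mathbf X},\phi(\mathbf Y))>\ell\big).$$
The assumptions placed on $\mathsf d$ in [1] are:

**A1:** $\mathsf d(\eta,\omega)=0$ exactly when $\eta=\omega$.

**A2:** $\mathsf d(P\eta,P\omega)=\mathsf d(\eta,\omega)$ for all permutation matrices $P$.

**Definition 3.** *The pair $(\mathsf d,\ell)$ is admissible if **A1** and **A2** hold and $\mathsf d(\tau,P^{(i,i+1)}\tau)\le\ell$ for all $1\le i\le n-1$.*

For instance, $(\mathsf d_H,\ell)$ is admissible for $\ell\ge2$, and $(\mathsf d_K,\ell)$ for $\ell\ge1$. The two statements under discussion are as follows.

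**Claim 1** ([1, Theorem 1])**.** *Under **A1**, $\phi_{\rm lin}$ minimizes $P_e(\phi,\mathsf d,\ell)$ for every $\ell\ge0$.*

**Claim 2** ([1, Theorem 2])**.** *If every $W_i$ has a bounded density, then every admissible pair satisfies*
$$\lim_{\sigma\to0}\frac{P_e(\phi_{\rm lin},\mathsf d,\ell)}{\sigma}=0.\tag{1}$$

The hypothesis of Claim 2 is printed in [1] as $f_{W_i}(w)<\infty$ for all $w$. We read it as boundedness, which is how it is used to justify [1, (20)]. Our counterexample satisfies either reading.

## III. Optimality of the Linear Decoder

Fix $\mathbf y$ and let $p(\eta)=\Pr(\mathbf r_{\mathbf X}=\eta\mid\mathbf Y=\mathbf y)$. By Bayes' rule,
$$p(\eta)\propto\mathbb E\left[\exp\left(-\frac{\|\mathbf X\|^2}{2\sigma^2}+\frac1{\sigma^2}\sum_{k=1}^ny_kX_{\eta_k:n}\right)\right].\tag{2}$$
A decoder is optimal exactly when, for almost every $\mathbf y$, its output $\omega$ maximizes
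$$S(\omega)=\sum_{\eta}p(\eta)h(\eta,\omega),\qquad h(\eta,\omega)=\mathbb 1_{\{\mathsf d(\eta,\omega)\le\ell\}}.$$
The criterion in [1, Lemma 1] only ensures that the largest $p(\eta)$ contributes to this sum. The next example shows that this is not enough.

**Example 1** (Claim 1 is false)**.** Let $n=4$, $\sigma=1$ and $(\mathsf d,\ell)=(\mathsf d_H,3)$. For $m>1$, let $\mathbf X$ be a uniformly random rearrangement of $\mathbf x$, and consider the observation $\mathbf y$, where
$$\mathbf x=(0,m^{-3},m^{-1},m^2),\qquad\mathbf y=(-m^2,-m^{-1},-m^{-3},0).$$
By (2),
$$p(\eta)\propto\exp(-m^2x_{\eta_1}-m^{-1}x_{\eta_2}-m^{-3}x_{\eta_3}).$$
As $m\to\infty$, this weight tends to 1 if $\eta_1\le2$ and $\eta_2\ne4$, and to 0 otherwise. Hence $p$ tends to the uniform distribution on
$$\{1234,\ 1243,\ 1324,\ 1342,\ 2134,\ 2143,\ 2314,\ 2341\}.$$
An error occurs when all four coordinates are wrong. On this set, the output $\mathbf r_{\mathbf y}=1234$ errs for $2143$ and $2341$, whereas the output $1324$ errs only for $2143$. So $S(1234)\to6/8$ and $S(1324)\to7/8$.

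Fix a large $m$. By continuity, $S(1324)>S(1234)$ on a neighborhood of $\mathbf y$, which has positive probability. Therefore $\phi_{\rm lin}$ is not optimal.

Optimality does hold under a monotonicity assumption:

**A3:** If $\eta_a<\eta_b$ and $\omega_b=\omega_a+1$, then $\mathsf d(\eta,\omega)\le\mathsf d(\eta,P^{(a,b)}\omega)$.

**Theorem 1.** *Under **A2** and **A3**, $\phi_{\rm lin}$ minimizes $P_e(\phi,\mathsf d,\ell)$ for all $\sigma>0$ and $\ell\ge0$.*

*Proof:* Fix $\mathbf y$ without ties. Suppose that $y_a<y_b$ and $\omega_b=\omega_a+1$, and put $T=P^{(a,b)}$. Pairing $\eta$ with $T\eta$ and using **A2** gives
$$S(\omega)-S(T\omega)=\sum_{\eta:\,\eta_a<\eta_b}\big(p(\eta)-p(T\eta)\big)\big(h(\eta,\omega)-h(\eta,T\omega)\big).$$
The second factor is nonnegative by **A3**. So is the first, because replacing $\eta$ by $T\eta$ lowers the sum in (2) by $(y_b-y_a)(X_{\eta_b:n}-X_{\eta_a:n})\ge0$.

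Thus, putting two consecutively ranked items into the order given by $\mathbf y$ never decreases $S$. Bubble sort turns any ranking into $\mathbf r_{\mathbf y}$ by such steps, so $\mathbf r_{\mathbf y}$ maximizes $S$. ■

**Remark 1.** *Kendall's tau distance satisfies **A3**, since the exchange makes the pair $\{a,b\}$ discordant and affects no other pair. Hence Claim 1 is true for $\mathsf d_K$.*

## IV. $P_e(\phi_{\rm lin},\mathsf d,\ell)$ for Small σ

We now state the main result. Part (a) is the corrected form of Claim 2. Part (b) serves only to show that its hypothesis cannot be weakened.

**Theorem 2.** *The limit (1) holds for every admissible pair if and only if*
$$\lim_{t\to0^+}\frac{F(t)}{t}=0.\tag{3}$$
*More precisely, let $R=\max_aZ_a-\min_aZ_a$.*

*(a) Every admissible pair satisfies*
$$P_e(\phi_{\rm lin},\mathsf d,\ell)\le\mathbb E[F(\sigma R)],\tag{4}$$
*and (3) implies (1).*

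*(b) There is a constant $c_n>0$, depending only on $n$, such that for every decoder $\phi$ and every $\sigma>0$,*
$$P_e(\phi,\mathsf d_K,1)\ge P_e(\phi,\mathsf d_H,2)\ge c_nF(\sigma).\tag{5}$$

*Proof of (a):* The noise can reverse two entries of $\mathbf X$ only if they differ by at most $\sigma R$, and then every spacing between them is at most $\sigma R$. Suppose that at most one spacing is this small. Then only the two endpoints of such a spacing can be reversed. After relabeling the items so that $\mathbf r_{\mathbf X}=\tau$, as **A2** permits, $\mathbf r_{\mathbf Y}$ is $\tau$ or some $P^{(i,i+1)}\tau$, and no error occurs. An error therefore requires two spacings of size at most $\sigma R$. Since $R$ is independent of $\mathbf X$, this proves (4).

Under (3), $K=\sup_{t>0}F(t)/t$ is finite, because $F\le1$. The ratio $F(\sigma R)/\sigma$ tends to 0 and is bounded by the integrable variable $KR$. Dominated convergence gives (1). ■

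*Proof of (b):* The first inequality holds because $\mathsf d_K\le1$ implies $\mathsf d_H\le2$.

For the second, condition on the order statistics $x_1<\dots<x_n$, and suppose that the $i$-th and $j$-th spacings are at most σ, with $i\ne j$. Given $\mathbf r_{\mathbf X}=\eta$, the observation is Gaussian with mean $\mathbf x_\eta=(x_{\eta_1},\dots,x_{\eta_n})$. Let $\varepsilon(\eta)$ be the corresponding conditional error probability for $(\mathsf d_H,2)$.

Let $s_i\eta$ denote $\eta$ with the values $i$ and $i+1$ exchanged. The four rankings
$$\eta,\quad s_i\eta,\quad s_j\eta,\quad s_is_j\eta$$
are distinct; two are even permutations and two are odd. A Hamming ball of radius 2 consists of its center and the rankings one transposition away, so it contains only one ranking with the parity of its center. Hence every output is an error for at least one of the four.

Applying $s_i$ or $s_j$ moves the mean by at most $\sqrt2\sigma$, so the four means lie within $3\sigma$ of $\mathbf x_\eta$. On the Euclidean ball of radius σ about $\mathbf x_\eta$, all four densities are thus at least $(2\pi\sigma^2)^{-n/2}e^{-8}$. Integrating over this ball gives
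$$\varepsilon(\eta)+\varepsilon(s_i\eta)+\varepsilon(s_j\eta)+\varepsilon(s_is_j\eta)\ge v_n(2\pi)^{-n/2}e^{-8}=:4c_n,$$
where $v_n$ is the volume of the unit ball. The four terms have the same average over uniform $\eta$, so that average is at least $c_n$. The order statistics have two spacings of size at most σ with probability $F(\sigma)$, which proves (5).

Since $(\mathsf d_H,2)$ is admissible, (5) also proves that (3) is necessary. ■

**Example 2** (Claim 2 is false)**.** Let $\mathbf X=U\boldsymbol\Pi$, where $U$ is uniform on $(0,1)$ and $\boldsymbol\Pi$ is an independent uniform element of $\mathcal R_n$. This vector is exchangeable. Every spacing equals $U$, and so has a density bounded by 1. However, $F(t)=t$ on $[0,1]$. By (5), for $\sigma\le1$ *every* decoder has error probability at least $c_n\sigma$ for both $(\mathsf d_H,2)$ and $(\mathsf d_K,1)$. This contradicts Claim 2, and also [1, Corollaries 1 and 2].

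Requiring $\mathbf X$ to have a density does not help. Take $\mathbf X=U(\boldsymbol\Pi+\boldsymbol\xi)$, with $\boldsymbol\xi$ independent and uniform on $[0,1/2]^n$. Each spacing is $U$ times an independent factor in $[1/2,3/2]$. Its density is therefore at most 2, while $F(t)\ge2t/3$ on $[0,1]$.

**Remark 2.** *Apart from the omitted assumption noted in Section II-B, the proof in [1] fails at its equation (21). That step asserts that, conditionally on the reversal of one neighboring pair, the other comparisons are preserved with probability tending to one. But the conditioning event depends on σ, and in Example 2 it makes all the spacings of order σ at once.*

**Remark 3.** *The proof of (a) uses neither exchangeability nor Gaussianity. It applies to any integrable $\mathbf Z$ independent of $\mathbf X$, provided that $\mathbf X$ and $\mathbf Y$ almost surely have no ties.*

Two corollaries show how to verify (3). The first restores the joint-density assumption of [2, Remark 1], again read as boundedness. The second assumes no more about the spacings than Claim 2 does.

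**Corollary 1.** *If each pair $(W_i,W_j)$, $i<j$, has a density bounded by $M$, then every admissible pair satisfies*
$$P_e(\phi_{\rm lin},\mathsf d,\ell)\le\binom{n-1}{2}M\,\mathbb E[R^2]\,\sigma^2.$$

*Proof:* A union bound gives $F(t)\le\binom{n-1}{2}Mt^2$. Apply (4). ■

**Corollary 2.** *Suppose that every $W_i$ has a bounded density, and let $(\mathsf d,\ell)$ be admissible. If the entries of $\mathbf X$ are i.i.d., then $P_e(\phi_{\rm lin},\mathsf d,\ell)=O(\sigma^{3/2})$. If they are i.i.d. conditionally on a random distribution $\mu$, then (1) holds.*

*Proof:* For some constant $C$ and all $t>0$,
$$q(t):=\Pr(|X_1-X_2|\le t)\le\sum_i\Pr(W_i\le t)\le Ct.\tag{6}$$
Suppose that the entries are i.i.d. Two points of $[x-t,x+t]$ are within $2t$ of each other, so $\Pr(|X_1-x|\le t)^2\le q(2t)$ for every $x$.

If two spacings are at most $t$, then either two disjoint pairs of entries are each within $t$, or one entry is within $t$ of two others. For fixed indices, the first event has probability $q(t)^2$. By conditioning on the shared entry, the second has probability at most $q(t)\sqrt{q(2t)}$. Hence
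$$F(t)\le n^4q(t)^2+n^3q(t)\sqrt{q(2t)}\le2n^4q(2t)^{3/2}.\tag{7}$$
Now (4) and (6) give $P_e\le2n^4(2C\sigma)^{3/2}\,\mathbb E[R^{3/2}]$. The conditionally i.i.d. case is treated in Appendix A. ■

## Appendix A
## Proof of Corollary 2 for Conditionally I.I.D. Data

Let $q_\mu(t)=\Pr(|X_1-X_2|\le t\mid\mu)$. For integers $k\ge0$ and $m$, put
$$p_{k,m}=\mu\big([m2^{-k},(m+1)2^{-k})\big),\qquad A_k=2^k\sum_mp_{k,m}^2.$$
The inequality $(u+v)^2\le2(u^2+v^2)$ shows that $A_k$ is nondecreasing in $k$. By (6), $\mathbb E[A_k]\le2^kq(2^{-k})\le C$. Thus $A=\sup_kA_k$ is integrable, by monotone convergence.

For $0<t\le1$, choose $k$ with $2^{-k-1}<t\le2^{-k}$. Two points within $t$ of each other lie in equal or adjacent dyadic intervals of length $2^{-k}$. By the Cauchy–Schwarz inequality,
$$q_\mu(t)\le\sum_mp_{k,m}(p_{k,m-1}+p_{k,m}+p_{k,m+1})\le3\cdot2^{-k}A_k\le6At.$$
The bound (7) holds for any i.i.d. law, so it may be applied conditionally on $\mu$. For $t\le1/2$, this gives
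$$\frac{F(t)}t\le\frac{2n^4}{t}\,\mathbb E\big[q_\mu(2t)^{3/2}\big]\le24n^4\,\mathbb E\big[A\min\{1,\sqrt{12At}\}\big].$$
The right side tends to zero with $t$ by dominated convergence. Hence (3) holds, and Theorem 2(a) gives (1). ■
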